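# On the probability of uniqueness of the quadratic programming-based estimate from quantized measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The complete input condition in the 2012 report of Zhang and Wang is shown not to ensure uniqueness of the quadratic programming (QP)-based regression estimate. It is replaced by a guarantee valid for arbitrary regressors, quantizers and parameter bounds, provided the outputs are independent. Discard each row of the regression matrix independently, with the probability of its most likely output level. The estimate is unique with at least the probability that the remaining matrix has full column rank and keeps it after the loss of any one row. Equality holds for finitely many equally likely levels, without parameter bounds, under a genericity condition.

## 1 Introduction

A quantized sensor reports only the interval in which a signal lies, and a binary sensor only the side of a threshold. Identification from such data has a large literature, for example [7][20]. The QP-based method of [14] estimates the parameters together with the unquantized outputs. Its criterion is not strictly convex, so the estimate may fail to be unique.

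The main result of Zhang and Wang [21] asserts uniqueness under a *complete input condition*, one part of which depends on the observed outputs. Conditions of this name are also developed in [19]; only the formulation in [21] is examined here. For given data, the solution set is described by the theory of least squares for linear inequalities [2][8].

For random data, much is known about separability, which decides whether the solution set is bounded. The results concern equally likely binary labels in general position [3], or independent, identically distributed regressors [1][9][11][13]. The closest precedent for the present work is a comparison between strong orientations and subgraphs of a graph, due to Kozma and Moran [12], with related earlier work by McDiarmid [16]. It concerns a property that is preserved when data are added. Uniqueness of the QP solution is not such a property.

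This report gives a counterexample to the assertion of [21] and proves the following results in its place.

- For independent outputs, the output-free part of the complete input condition, applied to a random subset of the samples, gives a lower bound on the probability of uniqueness. No assumption is made on the regressors. The bound is attained for every pattern of linear dependence among them (Proposition 1).
- Suppose also that no output level has probability above $p<1$. For a finite impulse response (FIR) model of large order $n$, about $n/(1-p)$ samples suffice with a generic input, and also with an input drawn by fair coin tosses. The constant is optimal for $0<p\le1/2$. Conditions for general inputs are also obtained (Corollaries 1–3).
- The exact input conditions for uniqueness on all inconsistent data are found, without parameter bounds and, for three or more levels, uniformly over the bounds (Proposition 2).

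Section 2 recalls the method, Section 3 states the results, and Section 4 proves them.

## 2 The QP-based method

The data are generated by

$$y(t)=q\big(\phi^\top(t)\theta^0+e(t)\big),\qquad t=1,\dots,N,$$

where $\theta^0\in\mathbb R^n$ is unknown. The regressors are deterministic unless stated otherwise, and $\Phi$ is the matrix with rows $\phi^\top(t)$. In an FIR model with input $u$, one has $\phi(t)=(u(t),\dots,u(t-n+1))^\top$.

The quantizer $q$ is defined by a nonempty, locally finite set of thresholds. They cut the real line into cells, one for each output level. Let $I(k)$ be the closure of the cell of level $k$. A *record* is any sequence of levels $Y=(y(1),\dots,y(N))$, and $C(Y)=\prod_t I(y(t))$.

With $Z=(z(1),\dots,z(N))^\top$, the QP-based method solves

$$\min_{Z,\theta}\ \|Z-\Phi\theta\|^2\quad\text{s.t.}\quad Z\in C(Y),\quad\theta\in\Theta. \tag{1}$$

In [21], $\Theta$ is $\mathbb R^n$ or a box $\theta_L\le\theta\le\theta_U$. Here it may be any fixed nonempty closed polyhedron.

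Let $D(Y)$ be the linear span of the differences between optimal values of $\theta$. The minimum is attained and the optimal residual $Z-\Phi\theta$ is unique (Lemma 1 below). Hence (1) has a unique solution exactly when $D(Y)=\{0\}$.

## 3 Complete inputs and uniqueness

When $\Phi$ has full column rank, let $[Q_0\ Q_1]$ be the orthogonal factor of its QR decomposition, with $Q_0$ spanning the range of $\Phi$. Uniqueness is asserted in [21] under three conditions:

1. $\Phi$ has full column rank.
2. At most one $Z$ compatible with the record satisfies $Q_1^\top Z=0$.
3. Neither $Q_0$ nor $Q_1$ has a zero row.

In the next two examples, $q$ rounds to the nearest integer.

**Example 1.** Let $\Phi$ have rows $(1,0),(0,1),(1,0),(0,1)$, and let $Y=(0,0,2,0)$. Then

$$Q_0=\frac1{\sqrt2}\begin{bmatrix}I_2\\ I_2\end{bmatrix},\qquad Q_1=\frac1{\sqrt2}\begin{bmatrix}I_2\\ -I_2\end{bmatrix}.$$

All three conditions hold, because $z(1)=z(3)$ is impossible. Yet $\theta=(1,s)$, $Z=(\frac12,s,\frac32,s)$ is optimal for every $|s|\le\frac12$. Case (3) of the proof in [21] overlooks that a line can touch a face of codimension two without being parallel to it and without entering the box.

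**Example 2.** Let $\Phi$ have rows $(1,0),(1,1),(0,1)$, and let $Y=(3,1,0)$. For $\Theta=\mathbb R^2$ the solution is unique, by Proposition 2 below. For $\Theta=[-1,1]^2$, every $\theta=(1,s)$ with $|s|\le\frac12$ is optimal. The same segment is optimal if, instead of imposing bounds, one adds a sample with regressor $(1,0)$ and output $-1$. Thus both bounds and additional data can destroy uniqueness.

The conditions on the rank and on $Q_1$ nevertheless control uniqueness when they are applied to subsets of the samples. For $S\subseteq\{1,\dots,N\}$, let $\Phi_S$ consist of the rows indexed by $S$, and put

$$S^\circ=\big\{t\in S:\ \phi(t)\in\operatorname{span}\{\phi(s):s\in S\setminus\{t\}\}\big\},\qquad K(S)=\ker\Phi_{S^\circ}.$$

A matrix with no rows has kernel $\mathbb R^n$.

**Definition 1.** *The set $S$ is complete if $K(S)=\{0\}$.*

If the regressors in $S^\circ$ span $\mathbb R^n$, then $S^\circ=S$. Also, $t\in S^\circ$ exactly when some vector in $\ker\Phi_S^\top$ has a nonzero entry at $t$. So $S$ is complete exactly when $\Phi_S$ has full column rank and its own factor $Q_1$ has no zero row. Equivalently, $\Phi_Sd$ has at least two nonzero entries for every $d\ne0$.

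**Proposition 1 (main result).** *Let $y(1),\dots,y(N)$ be independent, and put*

$$p_t=\max_k\Pr(y(t)=k).$$

*Let $T\subseteq\{1,\dots,N\}$ omit each $t$ independently with probability $p_t$.*

*(a) For all $\Phi$, $q$ and $\Theta$,*

$$\Pr(\text{the solution of (1) is unique})\ \ge\ \Pr(T\text{ is complete}). \tag{2}$$

*More generally, if $\mathcal A$ is a family of subspaces of $\mathbb R^n$ closed under passing to larger subspaces, then*

$$\Pr(D(Y)\in\mathcal A)\le\Pr(K(T)\in\mathcal A). \tag{3}$$

*(b) Suppose that $\Theta=\mathbb R^n$ and $q$ has finitely many levels. Let $p'_t$ be the smaller of the probabilities that $y(t)$ takes the lowest level and the highest level. If $T'$ omits each $t$ independently with probability $p'_t$, then*

$$\Pr(\text{the solution of (1) is unique})\ \le\ \Pr(\operatorname{rank}\Phi_{T'}=n). \tag{4}$$

*(c) Suppose that $\Theta=\mathbb R^n$ and $q$ has $L<\infty$ levels, equally likely at each $t$. Suppose also that, for every $S$, every vector $\tau_S$ of thresholds indexed by $S$, and every $t\notin S$,*

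$$\phi^\top(t)\,\Phi_S^+\tau_S\ \text{ is not a threshold}. \tag{5}$$

*Here $\Phi_S^+$ is the pseudoinverse, and $\Phi_S^+\tau_S=0$ for empty $S$. Then $D(Y)$ and $K(T)$ have the same distribution, so (2) and (3) are equalities.*

Part (a) covers any independent noise, and it requires no condition on the observed record. For a uniform quantizer of step $\Delta$ and centered Gaussian noise, $p_t\le\Pr(|e(t)|\le\Delta/2)$ whatever $\Phi$ and $\theta^0$ are. Inequality (3) also bounds the distribution of the dimension of the solution set, and the probability that a given coefficient is undetermined.

Part (c) shows that (2) is attained for every pattern of linear dependence. Take finitely many nonzero thresholds and any $\Phi$, and multiply its rows by positive factors. This changes no $K(S)$. With the other factors fixed, each instance of (5) fails for at most one value of the factor of row $t$. Hence (5) holds for almost all factors. The levels are equally likely if, for example, $\theta^0=0$ and the noise gives each cell the same probability.

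For a binary sensor with threshold zero, equally likely levels, and the reduced incidence matrix of a connected graph, uniqueness means that the associated orientation is strongly connected. In that case (2) and (4) reduce to the case $k=1$ of [12, Theorem 18].

The corollaries below give explicit input conditions. The first is a quantitative form of the condition on $Q_1$, which says that every row of $Q_0$ has norm less than one.

**Corollary 1.** *Let the outputs be independent with $p_t\le p<1$. If $\Phi$ has full column rank and every row of $Q_0$ has squared norm at most $1/m$, for an integer $m\ge2$, then*

$$\Pr(\text{non-uniqueness})\le nm\,p^{m-1}.$$

For fixed $p\in(0,1)$ and $\delta>0$, uniqueness therefore has probability tending to one if $n\to\infty$ and $m\ge(1+\delta)\log n/\log(1/p)$.

This constant is optimal. Let the rows of $\Phi$ run $m$ times through the standard basis. Take $\Theta=\mathbb R^n$, $\theta^0=0$, and identically distributed noise with $p_t=p$. A coefficient is undetermined if its $m$ outputs coincide. Uniqueness thus has probability at most $(1-p^m)^n$, which tends to zero for $m\le(1-\delta)\log n/\log(1/p)$.

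**Corollary 2.** *Given the regressors, let the outputs be independent with $p_t\le p<1$. Let $b_N$ be binomial with parameters $N$ and $1-p$.*

*(i) If any $n$ rows of $\Phi$ are linearly independent, then $\Pr(\text{non-uniqueness})\le\Pr(b_N\le n)$.*

*(ii) In an FIR model, let $u(2-n),\dots,u(N)$ be independent, each taking the same two distinct values with probability $1/2$. Then, for every integer $s\ge1$,*

$$\Pr(\text{non-uniqueness})\le\Pr(b_N\le n+s)+(N+1)2^{-s}.$$

*In both cases, for fixed $p$ and $\delta>0$, uniqueness has probability tending to one if $n\to\infty$ and $N\ge(1+\delta)n/(1-p)$.*

Case (i) holds for almost every FIR input. Indeed, each maximal minor is a polynomial in the input, and for $u(t)=\sum_{j=1}^n j^t$ it is a product of two nonzero generalized Vandermonde determinants.

For $0<p\le1/2$, the constant $1/(1-p)$ is optimal. Take $\Theta=\mathbb R^n$, $\theta^0=0$, and a finite quantizer whose two extreme levels have probability $p$ and whose other levels have probability at most $p$. By (4), uniqueness has probability at most $\Pr(b_N\ge n)$ for every input. This tends to zero for $N\le(1-\delta)n/(1-p)$. Optimality is not claimed for $p>1/2$.

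**Corollary 3.** *Fix $n$, $\Theta$ and an infinite sequence of regressors. Let the outputs be independent with $p_t\le p<1$. Suppose that, for each $d\neq0$, $\phi^\top(t)d\ne0$ for infinitely many $t$. Then, almost surely, the solution of (1) is unique for all large $N$.*

*This condition is also necessary if $\Theta=\mathbb R^n$, $q$ has finitely many levels, and both extreme levels have positive probability at every $t$.*

It remains to determine when the deterministic conclusion of [21] is valid. If the minimum in (1) is zero, uniqueness simply means that exactly one $\theta\in\Theta$ satisfies $\Phi\theta\in C(Y)$. Call a record *inconsistent* if the minimum is positive.

**Proposition 2.** *Let $\Phi$ have full column rank. Consider the property that (1) has a unique solution for every inconsistent record.*

*(a) If $\Theta=\mathbb R^n$ and $q$ has at least two thresholds, the property holds if and only if any $n$ rows of $\Phi$ are linearly independent.*

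*(b) If $\Theta=\mathbb R^n$ and $q$ has a single threshold $\tau$, it holds if and only if $\tau\sum_tc_t=0$ for every $c\in\ker\Phi^\top$ with at most $n$ nonzero entries.*

*(c) If $q$ has at least two thresholds, it holds for all bounded boxes $\Theta$ with nonempty interior if and only if every square submatrix of $\Phi$ is nonsingular.*

## 4 Proofs related to uniqueness

The proof of Proposition 1(a) has three steps. The cells are first shrunk so that they become disjoint. Each record is then assigned a set of samples that determines its solution. Finally, a rank argument matches the records with distinct records that are at least as probable.

### 4.1 The residual of the QP problem

The first lemma is standard; compare [2][8].

**Lemma 1.** *In (1), replace $C(Y)$ by any product $C$ of nonempty closed intervals. The minimum is attained, and all optimal pairs have the same residual $r$. A feasible pair with residual $v=Z-\Phi\theta$ is optimal if and only if:*

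- *(O1) $z(t)$ is the lower endpoint of its interval when $v_t>0$, and the upper endpoint when $v_t<0$;*
- *(O2) $\theta$ maximizes $v^\top\Phi\theta'$ over $\theta'\in\Theta$.*

*With $R=\{t:r_t\ne0\}$, the vector $\Phi_R\theta$ is the same for all optimal $\theta$.*

*Proof.* The set $M=\{Z-\Phi\theta:Z\in C,\ \theta\in\Theta\}$ is a linear image of a polyhedron, hence a closed polyhedron. It has a unique point $r$ of least norm. A point $v\in M$ equals $r$ exactly when it minimizes $v'\mapsto v^\top v'$ on $M$. Over the product $C\times\Theta$, this linear minimization splits into (O1) and (O2). For $t\in R$, (O1) fixes $z(t)$, and hence fixes $\phi^\top(t)\theta=z(t)-r_t$. ∎

### 4.2 Some notations

Let $I^\varepsilon(k)$ be $I(k)$ with each finite endpoint moved inward by $\varepsilon\ge0$. Only finitely many records are considered at a time, and $2\varepsilon$ is taken smaller than the width of every cell they use. For $\varepsilon>0$, the intervals of distinct levels are disjoint.

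The *shrunk problem* is (1) with these intervals. Its residual is $r^\varepsilon$, with support $R^\varepsilon$. Minimizing over $Z$ gives the loss

$$V_Y(\theta)=\sum_t\operatorname{dist}\big(\phi^\top(t)\theta,\ I^\varepsilon(y(t))\big)^2.$$

Let $\theta_Y$ be the minimizer of $V_Y$ on $\Theta$ of least Euclidean norm, and put

$$w(Y)=\big(V_Y(\theta_Y),\ \|\theta_Y\|\big).$$

These pairs are ordered lexicographically.

If $S_1\subseteq S_2$, then $S_1^\circ\subseteq S_2^\circ$, so

$$K(S_1)\supseteq K(S_2). \tag{6}$$

### 4.3 Some lemmas

**Lemma 2.** *For each record $Y$, $D(Y)\subseteq\ker\Phi_{R^\varepsilon}$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $M^\varepsilon\subseteq M$ be the residual polyhedra of the shrunk and original problems, and let $r$ be the original optimal residual. Every point of $M$ is within $\varepsilon\sqrt N$ of $M^\varepsilon$, so $\|r^\varepsilon\|\to\|r\|$. Since $r^\varepsilon\in M$, we have $r^\top(r^\varepsilon-r)\ge0$. Therefore

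$$\|r^\varepsilon-r\|^2\le\|r^\varepsilon\|^2-\|r\|^2\longrightarrow0.$$

Let $(Z^\varepsilon,\theta^\varepsilon)$ solve the shrunk problem. By (O1) and (O2), the pair $(Z^\varepsilon-\varepsilon\operatorname{sgn}r^\varepsilon,\theta^\varepsilon)$ belongs to $C(Y)\times\Theta$ and minimizes

$$(r^\varepsilon)^\top(Z-\Phi\theta) \tag{7}$$

there. Here the sign is taken entrywise, with $\operatorname{sgn}0=0$.

Thus the face $F^\varepsilon$ of $M$ on which $v\mapsto(r^\varepsilon)^\top v$ is minimal contains $r^\varepsilon-\varepsilon\operatorname{sgn}r^\varepsilon$, a point tending to $r$. Since $M$ has finitely many faces, all closed, $r\in F^\varepsilon$ for all small $\varepsilon$.

For such $\varepsilon$, every optimal pair of (1) minimizes (7). For $t\in R^\varepsilon$, this forces $z(t)$ to be the endpoint of $I(y(t))$ selected by the sign of $r^\varepsilon_t$. Hence $\phi^\top(t)\theta=z(t)-r_t$ is the same for all optimal pairs. ∎

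The next lemma constructs a determining set of samples, in the spirit of the bases of LP-type problems [15].

**Lemma 3.** *Fix $\varepsilon\ge0$ and a record $Y$, and write $R=R^\varepsilon$. There are a set $B$ disjoint from $R$ and a representation*

$$\theta_Y=\sum_{t\in B}\lambda_t\phi(t)+\Phi_R^\top\mu+\nu \tag{8}$$

*with the following properties, where $S(Y)=R\cup B$.*

1. *$\nu^\top(\theta-\theta_Y)\ge0$ for all $\theta\in\Theta$. For $t\in B$, $\lambda_t\neq0$, and $\phi^\top(t)\theta_Y$ is the lower endpoint of $I^\varepsilon(y(t))$ if $\lambda_t>0$ and the upper endpoint if $\lambda_t<0$.*
2. *The vectors $\phi(t)$, $t\in B$, are linearly independent modulo the range of $\Phi_R^\top$. In particular, $S(Y)^\circ\subseteq R$.*
3. *If $\varepsilon>0$ and a record $Y'\ne Y$ agrees with $Y$ on $S(Y)$, then $w(Y')>w(Y)$.*

*Proof.* By Lemma 1, the minimizers of $V_Y$ form the polyhedron

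$$\{\theta\in\Theta:\ \Phi_R\theta=\Phi_R\theta_Y,\quad\phi^\top(t)\theta\in I^\varepsilon(y(t))\ \text{for }t\notin R\}. \tag{9}$$

The Karush–Kuhn–Tucker conditions for minimizing $\|\theta\|^2/2$ on (9) give (8) with property 1. No constraint qualification is needed, since the constraints are linear. Choose such a representation with $|B|$ least.

Suppose that $\sum_{t\in B}c_t\phi(t)$ lies in the range of $\Phi_R^\top$ for some $c\ne0$. Replace $\lambda$ by $\lambda-sc$, where $s$ has the least absolute value that makes an entry vanish, and adjust $\mu$. No sign is reversed and $B$ becomes smaller, a contradiction. This proves property 2.

For property 3, let $V_R$ be the part of the sum $V_Y$ indexed by $R$. Replacing the intervals outside $R$ by the whole line preserves (O1) and (O2) at an optimal pair. By Lemma 1, therefore,

$$V_R(\theta)\ge V_Y(\theta_Y)\qquad(\theta\in\Theta),$$

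with equality only if $\Phi_R\theta=\Phi_R\theta_Y$.

Let $Y'$ agree with $Y$ on $S(Y)$, and suppose that $w(Y')\le w(Y)$. Put $\theta'=\theta_{Y'}$. Both inequalities in

$$V_{Y'}(\theta')\ge V_R(\theta')\ge V_Y(\theta_Y)$$

must be equalities. Hence $\Phi_R\theta'=\Phi_R\theta_Y$, and $\phi^\top(t)\theta'\in I^\varepsilon(y'(t))$ for all $t\notin R$.

The records agree on $B$, so (8) and property 1 give $\theta_Y^\top(\theta'-\theta_Y)\ge0$. Thus

$$\|\theta'\|^2\ge\|\theta_Y\|^2+\|\theta'-\theta_Y\|^2,$$

which forces $\theta'=\theta_Y$. For $t\notin R$, the number $\phi^\top(t)\theta_Y$ now lies in both $I^\varepsilon(y(t))$ and $I^\varepsilon(y'(t))$. Disjointness gives $y'(t)=y(t)$, and so $Y'=Y$. ∎

The last lemma adapts the linear algebra proofs of the Sauer–Shelah lemma [6][17]. Fix a reference record $Y^*$, and put $T(X)=\{t:x(t)\ne y^*(t)\}$ for each record $X$.

**Lemma 4.** *Let $\mathcal D$ be a family of subsets of $\{1,\dots,N\}$ closed under taking subsets. Let $Y_1,\dots,Y_m$ be records, and let $S_1,\dots,S_m\in\mathcal D$. Suppose that $Y_j$ agrees with $Y_i$ on $S_i$ only if $j\ge i$. Then there are distinct records $X_1,\dots,X_m$ such that*

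$$T(X_i)\in\mathcal D,\qquad x_i(t)\in\{y_i(t),y^*(t)\}\quad\text{for all }i,t.$$

*Proof.* Restrict attention to the finitely many levels occurring in $Y^*,Y_1,\dots,Y_m$. On records using these levels, define

$$f_i(Y)=\prod_{t\in S_i}\mathbf 1[y(t)=y_i(t)],\qquad g_X(Y)=\prod_{t\in T(X)}\mathbf 1[y(t)=x(t)].$$

The matrix $(f_i(Y_j))$ is triangular with unit diagonal. Substituting

$$\mathbf 1[y(t)=y^*(t)]=1-\sum_{k\ne y^*(t)}\mathbf 1[y(t)=k]$$

expresses $f_i$ as a linear combination of the $g_X$ with $T(X)\subseteq S_i$. All these sets belong to $\mathcal D$.

It follows that the matrix $(g_X(Y_j))$, with rows restricted to $T(X)\in\mathcal D$, has rank $m$. It has a nonzero $m\times m$ minor, and the determinant expansion of that minor has a nonzero term. This term supplies distinct $X_1,\dots,X_m$ with $g_{X_i}(Y_i)=1$, as required. ∎

### 4.4 The probability of uniqueness

*Proof of Proposition 1(a).* Let $y^*(t)$ be a most likely level of $y(t)$. Then $T(Y)$ has the distribution of $T$. By (6), the family $\mathcal D=\{S:K(S)\in\mathcal A\}$ is closed under taking subsets.

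Take distinct records $Y_1,\dots,Y_m$ with $D(Y_i)\in\mathcal A$. Choose one $\varepsilon>0$ for which Lemma 2 holds for all of them, and number them so that $w(Y_i)$ is nondecreasing. Let $R_i$ be the support of the shrunk residual of $Y_i$, and put $S_i=S(Y_i)$. Lemma 2 and property 2 of Lemma 3 give

$$D(Y_i)\subseteq\ker\Phi_{R_i}\subseteq K(S_i),$$

so $S_i\in\mathcal D$. Property 3 gives the remaining hypothesis of Lemma 4.

Each resulting $X_i$ is obtained from $Y_i$ by replacing some entries with most likely levels. By independence, $\Pr(Y=Y_i)\le\Pr(Y=X_i)$. Since the $X_i$ are distinct,

$$\sum_i\Pr(Y=Y_i)\le\Pr(T(Y)\in\mathcal D)=\Pr(K(T)\in\mathcal A).$$

There are countably many records, so taking the supremum over finite collections proves (3). Taking all nonzero subspaces for $\mathcal A$ proves (2). ∎

*Proof of Proposition 1(b).* The samples are replaced one at a time, as in percolation comparisons [16]. Let $G_t$ be the cone of vectors $d$ satisfying $\phi^\top(t)d\ge0$ if $y(t)$ is the highest level, $\phi^\top(t)d\le0$ if it is the lowest, and $\phi^\top(t)d=0$ otherwise. If $0\ne d\in\bigcap_tG_t$, then adding $(\Phi d,d)$ to an optimal pair gives another one.

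Take $T'$ independent of $Y$. Put $G'_t=\{d:\phi^\top(t)d=0\}$ for $t\in T'$, and $G'_t=\mathbb R^n$ otherwise. Replace $G_t$ by $G'_t$ successively. At step $t$, condition on the intersection $G$ of the other cones.

If $G=\{0\}$, both $G\cap G_t$ and $G\cap G'_t$ are trivial. If $G$ contains a nonzero vector orthogonal to $\phi(t)$, both are nontrivial. In the remaining case, $G\cap G'_t$ is nontrivial with probability exactly $p'_t$, and $G\cap G_t$ with probability at least $p'_t$.

No replacement increases the probability of a nontrivial intersection. The final intersection is $\ker\Phi_{T'}$, which proves (4). ∎

*Proof of Proposition 1(c).* The bijection used here is analogous to one for linear complementarity problems [18]. Apply Lemma 3 with $\varepsilon=0$. Since $\Theta=\mathbb R^n$, we have $\nu=0$, and (O2) gives $\Phi^\top r=0$.

Associate with $Y$ the pair $(S,\tau_S)$, where $S=S(Y)$ and $\tau_t=\phi^\top(t)\theta_Y+r_t$ for $t\in S$. Each $\tau_t$ is a threshold, by (O1) and property 1. Moreover,

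$$\Phi_S^\top(\tau_S-\Phi_S\theta_Y)=0,\qquad\theta_Y\in\operatorname{range}\Phi_S^\top,$$

so $\theta_Y=\Phi_S^+\tau_S$.

The pair therefore determines $\theta_Y$, $r$, $R$ and $B$. By property 2, it also determines $\lambda$. For $t\in S$, the sign of $r_t$ or $\lambda_t$ tells on which side of $\tau_t$ the observed cell lies. For $t\notin S$, the observed cell contains $\phi^\top(t)\theta_Y$, which is not a threshold by (5). Hence the pair determines $Y$.

There are $L^N$ records and $\sum_S(L-1)^{|S|}=L^N$ pairs, so the association is a bijection. For uniform $Y$, the set $S(Y)$ thus omits each index independently with probability $1/L$. It has the distribution of $T$.

It remains to show that $D(Y)=K(S(Y))$. From $\Phi^\top r=0$ we get $R\subseteq S^\circ$. Hence $S^\circ=R$ and $K(S)=\ker\Phi_R\supseteq D(Y)$.

By property 2, the map $d\mapsto\Phi_Bd$ sends $\ker\Phi_R$ onto $\mathbb R^B$. The vectors $d\in\ker\Phi_R$ with $\lambda_t\phi^\top(t)d>0$ for all $t\in B$ therefore form a nonempty relatively open set, which spans $\ker\Phi_R$. For such $d$ and small $s>0$, the point $\theta_Y+sd$ belongs to (9): the constraints in $B$ move inward, and those outside $S$ are strict by (5). Thus $\ker\Phi_R\subseteq D(Y)$. ∎

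### 4.5 The explicit input conditions

By (6), decreasing $T$ can only increase the right side of (3). We may therefore assume that $T$ omits every index with probability $p$.

*Proof of Corollary 1.* Edmonds' theorem [4] states that a finite family of vectors in $\mathbb R^n$ contains $m$ disjoint bases if at least $m(n-\dim W)$ of its members lie outside each subspace $W$.

Let $\rho_t^\top$ be the rows of $Q_0$, and let $\Pi$ project orthogonally onto $W^\perp$. Since $\sum_t\rho_t\rho_t^\top=I_n$,

$$n-\dim W=\sum_t\|\Pi\rho_t\|^2\le\frac1m\,\#\{t:\rho_t\notin W\}.$$

So the rows of $Q_0$, and hence those of $\Phi$, contain $m$ disjoint bases.

Reveal $T$ one basis at a time, as in [10]. If the span of the rows retained so far has codimension $k$, the next basis has $k$ members independent modulo that span. Each is retained with probability $1-p$, so the new codimension has conditional mean at most $pk$. The retained rows of any given $m-1$ bases therefore fail to span with probability at most $np^{m-1}$.

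If they span for all $m$ choices of the excluded basis, then $\Phi_T$ has rank $n$ after the removal of any row, and $T$ is complete. A union bound and (2) finish the proof. ∎

*Proof of Corollary 2.* In case (i), every set of at least $n+1$ indices is complete, so (2) gives the bound.

In case (ii), apply (2) conditionally on the input, with $T$ independent of the input. The remaining estimate follows the random coding argument of Elias [5]. Write $u(t)=a+(b-a)v(t)$, where $a\ne b$ and the $v(t)$ are independent fair bits. Let $U$ be the FIR matrix of $v$, and fix $T$ with $|T|=k\ge n+s+1$.

If $T$ is not complete, then for some $d\ne0$ the vector

$$\Phi d=a\Big(\sum_jd_j\Big)\mathbf 1+(b-a)Ud$$

vanishes on $T$ outside at most one index. On the corresponding rows, the columns of the integer matrix $[\mathbf 1\ U]$ are linearly dependent. Choose an integer dependence with coprime entries and reduce it modulo 2. This gives a nonzero $(x_0,x)\in\mathbb F_2^{n+1}$ such that $x_0\mathbf 1+Ux$ has at most one nonzero entry on $T$. Since $k\ge2$, necessarily $x\ne0$.

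For fixed $x\ne0$, the vector $Ux$ is uniform on $\mathbb F_2^N$. Indeed, if $j$ is the least index with $x_j=1$, then entry $t$ contains the bit $v(t-j+1)$, which occurs in no earlier entry. Hence

$$\Pr(T\text{ is not complete}\mid T)\le2^{n+1}(k+1)2^{-k}\le(N+1)2^{-s}.$$

This proves the bound. The limit follows from the law of large numbers, with $s=\lfloor\sqrt N\rfloor$. ∎

*Proof of Corollary 3.* Every tail of the regressor sequence spans $\mathbb R^n$. For any $m$, choose $m$ disjoint bases, and let $J$ be the set of their $mn$ indices.

Suppose that the solution is not unique for some $N\ge\max J$. Let $d$ be the difference and $\bar\theta$ the midpoint of two distinct optimal parameters. If $t\le N$ and $\phi^\top(t)d\ne0$, then $r_t=0$ by Lemma 1, and $\phi^\top(t)\bar\theta$ is interior to $I(y(t))$.

The regressors in $J$ orthogonal to $d$ lie in a hyperplane $H$ spanned by $n-1$ regressors in $J$. The set $A=\{t\in J:\phi(t)\notin H\}$ has at least $m$ elements. The problem using only the samples in $A$, without bounds, has zero loss near $\bar\theta$. Its space $D$ is therefore $\mathbb R^n$.

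For fixed $H$, (3) bounds the probability of this last event by $\Pr(K(T\cap A)=\mathbb R^n)$. The regressors in $A$ are nonzero, so $K(T\cap A)=\mathbb R^n$ forces those in $T\cap A$ to be independent, and hence $|T\cap A|\le n$. Summing over $H$ gives

$$\Pr(\text{non-uniqueness for some }N\ge\max J)\le(mn)^{n-1}\Pr(b_m\le n).$$

The right side tends to zero as $m\to\infty$, which proves sufficiency.

For necessity, suppose that $d\ne0$ and $\phi^\top(t)d\ne0$ for only finitely many $t$. With positive probability, $d$ belongs to every cone $G_t$ of Section 4.4. The solution is then non-unique for every $N$. ∎

### 4.6 Back to the deterministic problem

*Proof of Proposition 2, sufficiency.* Suppose that $r\ne0$ and that two optimal parameters differ by $d\ne0$. Then $\Phi_Rd=0$.

In (a) and (b), (O2) gives $\Phi^\top r=0$. The vector $r$ is a linear combination of nonzero vectors in $\ker\Phi^\top$ whose supports are minimal and contained in $R$. Each has at most $\operatorname{rank}\Phi_R+1\le n$ nonzero entries. This contradicts the condition in (a). Under the condition in (b), it gives $\tau\sum_tr_t=0$. But (O1) gives $\tau\sum_tr_t=r^\top Z=\|r\|^2>0$.

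In (c), let $J$ be the support of $d$. At the midpoint of the two solutions, the coordinates in $J$ lie strictly between their bounds. So (O2) gives $(\Phi^\top r)_J=0$. The submatrix with rows $R$ and columns $J$ has both dependent rows and dependent columns, and its maximal square submatrices are singular.

*Necessity.* Suppose that the relevant condition fails. In (a) and (b), choose a nonzero $c\in\ker\Phi^\top$ whose support $A$ has at most $n$ elements, with $\tau\sum_tc_t\ne0$ in (b). Since $\operatorname{rank}\Phi_A<n$, there is $d\ne0$ with $\Phi_Ad=0$.

In (c), take left and right null vectors of a singular square submatrix with column set $J$, and extend them by zeros. This gives $c\neq0$ with support $A$ and $d\ne0$ supported in $J$, such that $(\Phi^\top c)_J=0$ and $\Phi_Ad=0$.

Choose thresholds $\tau<\tau'$ in (a) and (c), and put $\tau'=\tau$ in (b). For $t\in A$, select the cell with lower endpoint $\tau'$ if $c_t>0$, and the cell with upper endpoint $\tau$ if $c_t<0$. On these cells,

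$$c^\top Z\ge\gamma(c):=\tau'\sum_{c_t>0}c_t+\tau\sum_{c_t<0}c_t.$$

We have $\gamma(c)+\gamma(-c)=(\tau'-\tau)\|c\|_1$, and in (b), $\gamma(c)=\tau\sum_tc_t\ne0$. Replacing $c$ by $-c$ if necessary, we may assume that $\gamma(c)>0$.

Put $\Theta_0=\mathbb R^n$ in (a) and (b). In (c), put $\Theta_0=\{\theta:|\theta_j|\le\eta\text{ for }j\notin J\}$, with $\eta>0$ small. In all cases, $c^\top\Phi\theta<\gamma(c)$ on $\Theta_0$, and $\Theta_0$ is invariant under translation along $d$. The loss of the samples in $A$ therefore has a positive minimum on $\Theta_0$, attained along a line $\theta^*+sd$.

For each $t\notin A$, select a closed cell containing $\phi^\top(t)(\theta^*+sd)$ for all small $s\ge0$. The resulting record is inconsistent and has a segment of optimal parameters. In (c), finish by bounding the coordinates in $J$ widely enough to contain this segment. ∎
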